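# Gradient Descent with Arbitrary Stepsizes under Affine Noise: The Exact Rate and the Collapse of Long-Step Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best rate that any choice of nonnegative stepsizes can give gradient descent on smooth convex functions, when the gradient errors obey the affine bound $\|g-\nabla f\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f\|^2$ and may be biased. For $0<\sigma_1<1$ and $\sigma_0\le1$, with unit smoothness and initial distance, the optimal error after $T$ steps is
$$\Theta\big(T^{-p}+\sigma_0^{2p/(1+p)}\big),\qquad p=\sqrt{1-\sigma_1^2}.$$
A constant stepsize attains this rate. The lower bound uses one function and one deterministic oracle against all stepsize sequences at once. It therefore covers adaptive rules, random rules, line searches, and steps chosen with full knowledge of the problem. In particular, an arbitrarily small relative error removes all asymptotic acceleration by long steps, and makes even the rate $1/T$ unattainable. On strongly convex quadratics with condition number $\kappa$, every stepsize rule likewise needs $\Omega(\kappa\log(1/\epsilon))$ steps.

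## 1 Introduction

Consider minimizing a smooth convex function $f$ by the iteration
$$w_{t+1}=w_t-\eta_tg_t,\qquad \eta_t\ge0, \tag{1}$$
where $g_t$ approximates the gradient at $w_t$. A common model lets the error grow with the gradient:
$$\|g_t-\nabla f(w_t)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(w_t)\|^2. \tag{2}$$
Attia and Koren (2023) analyzed (1) under (2) for unbiased errors and the AdaGrad stepsizes
$$\eta_t=\frac{\eta}{\sqrt{\gamma^2+\sum_{s\le t}\|g_s\|^2}}.$$
They showed that this method, AdaSGD, has error $\widetilde O(1/T+\sigma_0/\sqrt T)$ with high probability. An adaptive rule thus competes with a tuned constant stepsize. This leaves open how well the *best* stepsize rule performs.

With exact gradients, constant stepsizes are far from optimal. The silver schedule has error $O(T^{-1.2715\ldots})$ (Altschuler and Parrilo, 2025). This is optimal among deterministic schedules fixed in advance (Ye and Liu, 2026; Jeong and Hong, 2026), and adaptive or random steps do better still (arXiv:2612.38130; arXiv:2612.42935). On quadratics, Chebyshev steps are as fast as momentum (Young, 1953).

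We answer the question when (2) is the only assumption on the errors. This is the standard model of biased gradients (Polyak, 1987; Ajalloeian and Stich, 2020). It covers rounding, compression and time-varying preconditioning. Table 1 compares the answer with earlier results.

**Table 1.** Rates of (1) on smooth convex functions for $\sigma_0=0$, given a bound on the initial distance to a minimizer.

| | errors | stepsizes | rate |
|---|---|---|---|
| Altschuler and Parrilo (2025) | none | predetermined | $O(T^{-1.2715\ldots})$ |
| Ye and Liu (2026) | none | all predetermined | $\Omega(T^{-1.2715\ldots-o(1)})$ |
| arXiv:2612.38130 | none | adaptive | $O(T^{-1.275})$ |
| Attia and Koren (2023) | (2), unbiased | AdaGrad | $\widetilde O(T^{-1})$ |
| **This paper** (Thm. 1, Cor. 1) | (2) | constant, or AdaGrad with $\gamma\ge\eta\beta$ | $O\big(T^{-\sqrt{1-\sigma_1^2}}\big)$ |
| **This paper** (Thm. 2) | (2) | **all** | $\Omega\big(T^{-\sqrt{1-\sigma_1^2}}\big)$ |

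### 1.1 Our contributions

Fix $\sigma_1\in(0,1)$. For a $\beta$-smooth objective and initial distance $D$, let
$$p=\sqrt{1-\sigma_1^2},\qquad \nu=\min\Big\{1,\frac{\sigma_0}{\beta D}\Big\}.$$

- **The exact convex rate.** Up to factors depending only on $\sigma_1$, the best error achievable by (1) is
$$\beta D^2\big(T^{-p}+\nu^{2p/(1+p)}\big).$$
Theorem 1 attains it with a constant stepsize. Theorem 2 gives a single instance on which no stepsize sequence does better.

- **No acceleration, even on quadratics.** Theorem 3 gives a quadratic in dimension $O(\log\kappa)$ on which every stepsize sequence needs $\Omega(\kappa\log(1/\epsilon))$ steps. With exact gradients, $O(\sqrt\kappa\log(1/\epsilon))$ steps suffice on every quadratic.

- **Adaptive rules attain the exponent.** For $\sigma_0=0$, AdaSGD has the optimal rate whenever its initial stepsize is at most $1/\beta$ (Corollary 1). A backtracking rule that knows none of $\beta,D,\sigma_1$ is within a logarithmic factor in $T$ (Theorem 4).

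The optimal exponent is therefore discontinuous. It is at least $1.275$ at $\sigma_1=0$, and it is below $1$ for every $\sigma_1>0$. The same collapse occurs for entrywise relative errors (Corollary 2). Geometrically, $p$ is the cosine of the largest angle that the relative error allows between $g_t$ and the gradient.

**Scope.** The lower bounds concern the iterates of (1), with scalar nonnegative stepsizes. Their constants deteriorate as $\sigma_1\to0$, as they must, and their oracles are biased. Giving the error a random sign produces an oracle in the unbiased model of Attia and Koren, which follows our bad trajectory with probability at least $2^{-T}$. So the rate above is also the optimal probability-one guarantee in that model. We do not determine the optimal exponent for unbiased errors at constant confidence, or for exact gradients.

### 1.2 Analysis overview

**A slowly growing potential.** Along exact gradient flow, the quantity $t(f-f^\star)+\frac12\|w-w^\star\|^2$ does not increase. With relative errors it grows at most like $t^{1-p}$. A direct discretization loses a constant in the exponent. We avoid this loss by measuring distances at the points $w_t-\nabla f(w_t)/\beta$, along which an exact dissipation inequality holds.

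**Drift against short steps.** The first block of the hard instance is a sum of Huber functions with power-law weights. Its oracle spends the error budget pushing the slow coordinates away from the minimizer. This keeps the error above a constant times $(1+\sum_t\eta_t)^{-p}$.

**Amplification against long steps.** The second block is a quadratic with geometrically spaced eigenvalues. Each mode uses the error allowed by its own gradient to feed the slower modes. The budget is shared in $\ell_2$, but contributions received at different times add in $\ell_1$.

As a result, a step that moves a distance $\ell$ leaves a gradient of order at least $\ell/a^{1-\alpha}$ after further steps of total size $a$, where $\alpha>0$. Exact gradient flow would leave at most $\ell/a$. This small polynomial gap forces the stepsizes, apart from boundedly many, to sum to $O(T)$.

### 1.3 Additional related work

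**Adaptive stepsizes and affine noise.** Bottou et al. (2018) analyze tuned SGD under affine variance. AdaGrad stepsizes were studied by Ward et al. (2019), and under affine variance by Faw et al. (2022) and Attia and Koren (2023).

**Relatively inexact gradients.** Tight rates for constant steps and exact line search under strong convexity are due to de Klerk et al. (2020). Without strong convexity, Vernimmen and Glineur (2025) bound the gradient norm in terms of the initial function gap. Function-value bounds of order $1/T$ are known in terms of the diameter of the initial level set (e.g., Berahas et al., 2021). Theorem 2 shows that this diameter cannot be replaced by the initial distance.

Vasin et al. (2023) study momentum methods with relative errors. Knyazev and Lashuk (2007) show that variable preconditioning can slow conjugate gradients to the speed of steepest descent. To our knowledge, neither the exponent $p$ nor a matching lower bound over all stepsizes was known.

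**Acceleration by stepsizes.** Random steps fully accelerate on separable functions (Altschuler and Parrilo, 2024). Suitably ordered Chebyshev steps are stable under additive errors (Agarwal et al., 2021).

The lower bounds of Ma and Chen (2026), Jung et al. (2026) and Ye and Liu (2026) fix a schedule and then build a function for it. We borrow their device of multiplying transfer factors across selected long steps, although our instance is fixed before the steps are chosen. Geometrically spaced eigenvalues were used to produce long gradient trajectories by Gupta et al. (2021).

## 2 Preliminaries

Throughout, $f$ is a convex function on a Euclidean space, with $\beta$-Lipschitz gradient and a minimizer $w^\star$ satisfying $\|w_1-w^\star\|\le D$. We write $\nabla_t=\nabla f(w_t)$ and $\Delta_t=f(w_t)-f(w^\star)$. We use the standard inequality (Nesterov, 2004, Theorem 2.1.5)
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2\beta}\|\nabla f(x)-\nabla f(y)\|^2. \tag{3}$$

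**Noise model.** We assume (2) with $\sigma_0\ge0$ and $0<\sigma_1<1$. Expanding the square shows that (2) is equivalent to
$$2\langle g_t,\nabla_t\rangle\ge\|g_t\|^2+p^2\|\nabla_t\|^2-\sigma_0^2. \tag{4}$$
The upper bounds hold for every sequence satisfying (2). The lower bounds use $g_t=g(w_t)$ for a fixed map $g$ that satisfies (2) at every point. We call such a map an *admissible oracle*.

**Additional notation.** We set $q=1-p$. Negative powers of $\nu=0$ are read as $+\infty$.

## 3 Convergence analysis for short steps

**Theorem 1.** *Let $\eta_1,\dots,\eta_T\in[0,1/\beta]$ and $A=1+\beta\sum_{t\le T}\eta_t$. Then*
$$\Delta_{T+1}\le\frac5{pq}\Big(\frac{\beta D^2}{A^p}+\frac{\sigma_0^2A}{\beta}\Big).$$
*In particular, the constant stepsize for which $A=\min\{T+1,\nu^{-2/(1+p)}\}$ gives*
$$\Delta_{T+1}\le\frac{10\beta D^2}{pq}\big(T^{-p}+\nu^{2p/(1+p)}\big).$$

The bound holds along every trajectory, so the stepsizes may depend on the observed gradients.

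**Corollary 1.** *Let $\sigma_0=0$ and $\gamma\ge\eta\beta$. Then AdaSGD satisfies*
$$\Delta_{T+1}\le\frac{5\beta D^2}{pq}\Big(\frac{\gamma+8\Delta_1/(p^2\eta)}{\eta\beta T}\Big)^p.$$

Appendix A gives a rule that needs no information about $\beta$.

### 3.1 Proof of Theorem 1

By scaling and translation, assume $\beta=1$, $w^\star=0$ and $f(w^\star)=0$. We may delete steps with $\eta_t=0$. Define
$$z_t=w_t-\nabla_t,\qquad v_t=z_t-z_{t+1},\qquad E_t=\frac{\|v_t\|^2}{\eta_t}+p^2\eta_t\|\nabla_t\|^2.$$
The first lemma is a discrete analogue of the energy dissipation inequality for gradient flows (Ambrosio et al., 2008).

**Lemma 1.** *For every $t$:*

1. $E_t\le2(\Delta_t-\Delta_{t+1})+\eta_t\sigma_0^2$;
2. $2\langle\nabla_t,v_t\rangle\ge2(\Delta_t-\Delta_{t+1})+\|\nabla_{t+1}\|^2-\|\nabla_t\|^2$;
3. $2\langle\nabla_t,z_t\rangle\ge2\Delta_t-\|\nabla_t\|^2$.

For the second lemma, let $A_t=1+\sum_{s<t}\eta_s$ and $\theta_t=\eta_t/A_{t+1}\le\frac12$. Define
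$$W_t=2\Delta_t+\frac pq\|\nabla_t\|^2,\qquad \Phi_t=A_t^pW_t+A_t^{-q}\|z_t\|^2.$$

**Lemma 2.** *For every $t$,*
$$\Phi_{t+1}\le e^{\theta_t^2}\Phi_t+\frac{E_t}{pq}+\frac{A_{t+1}^p\eta_t\sigma_0^2}{q}.$$

*Proof of Theorem 1.* Since $\eta_t\le1$, we have $\sum_t\theta_t^2\le\sum_t(1/A_t-1/A_{t+1})\le1$. Each of $2\Delta_1$, $\|\nabla_1\|^2$ and $\|z_1\|^2$ is at most $D^2$, so
$$\Phi_1\le(1+1/q)D^2\le 2D^2/(pq).$$
Lemma 1 gives $\sum_tE_t\le D^2+A\sigma_0^2$. Unrolling Lemma 2,
$$2A^p\Delta_{T+1}\le\Phi_{T+1}\le\frac e{pq}\big(3D^2+2A^{1+p}\sigma_0^2\big).$$
This proves the first claim.

If $\nu<1$, the second claim follows from $A^{-p}\le T^{-p}+\nu^{2p/(1+p)}$ and $A\nu^2\le\nu^{2p/(1+p)}$. If $\nu=1$, the stepsize is zero and $\Delta_{T+1}\le D^2/2$. ∎

*Proof of Corollary 1.* Write $\eta_t=\eta/\Gamma_t$, with $\Gamma_0=\gamma$. We have $\Gamma_t-\Gamma_{t-1}\le\|g_t\|^2/\Gamma_t$ and $\|g_t\|\le2\|\nabla_t\|$. As all steps are at most $1/\beta$, Lemma 1 yields
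$$\eta(\Gamma_T-\gamma)\le\sum_t\eta_t\|g_t\|^2\le8\Delta_1/p^2.$$
Now apply Theorem 1 with $A\ge\beta T\eta/\Gamma_T$. ∎

### 3.2 Proof of Lemma 1

Let $e_t=\nabla_{t+1}-\nabla_t$, so that $v_t=\eta_tg_t+e_t$. Applying (3) to $w_t$ and $w_{t+1}$ in both orders,
$$2\eta_t\langle\nabla_{t+1},g_t\rangle+\|e_t\|^2\le2(\Delta_t-\Delta_{t+1})\le2\eta_t\langle\nabla_t,g_t\rangle-\|e_t\|^2. \tag{5}$$
Comparing the two ends shows that $X:=2\eta_t\langle e_t,g_t\rangle+\|e_t\|^2\le0$. Since $\eta_t\le1$,
$$\frac{\|v_t\|^2}{\eta_t}=\eta_t\|g_t\|^2+\frac X{\eta_t}\le\eta_t\|g_t\|^2+X.$$
By (4), it follows that $E_t\le2\eta_t\langle\nabla_t,g_t\rangle+X+\eta_t\sigma_0^2$. The left inequality in (5) now gives part 1.

The right inequality in (5) gives
$$2\langle\nabla_t,v_t\rangle\ge2(\Delta_t-\Delta_{t+1})+\|e_t\|^2+2\langle\nabla_t,e_t\rangle,$$
which is part 2. Part 3 is (3) with $x=0$ and $y=w_t$. ∎

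### 3.3 Proof of Lemma 2

Write $a=A_{t+1}$ and expand a square:
$$\begin{aligned}
0&\le\frac1{\eta_t}\big\|v_t-p\eta_t\nabla_t+q\theta_tz_t\big\|^2\\
&=E_t-2p\langle\nabla_t,v_t\rangle+\frac{2q}a\langle v_t,z_t\rangle-2pq\theta_t\langle\nabla_t,z_t\rangle+\frac{q^2\theta_t}a\|z_t\|^2.
\end{aligned}$$
Insert the three parts of Lemma 1, together with the identities
$$2\langle v_t,z_t\rangle=\|z_t\|^2-\|z_{t+1}\|^2+\|v_t\|^2,\qquad 2\Delta_t-\|\nabla_t\|^2=W_t-\frac{\|\nabla_t\|^2}q.$$
After division by $q$, we obtain
$$W_{t+1}+\frac{\|z_{t+1}\|^2}a\le(1-p\theta_t)W_t+(1+q\theta_t)\frac{\|z_t\|^2}a+\frac1a\Big(\|v_t\|^2+\frac pq\eta_t\|\nabla_t\|^2\Big)+\frac{\eta_t\sigma_0^2}q.$$
The expression in large parentheses is at most $E_t/(pq)$. For $0\le\theta\le\frac12$ we have
$$1-p\theta\le e^{\theta^2}(1-\theta)^p,\qquad 1+q\theta\le(1-\theta)^{-q}.$$
Multiply by $a^p$, and use $a(1-\theta_t)=A_t$ and $a^{-q}\le1$. ∎

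## 4 Lower bound for arbitrary stepsizes

**Theorem 2.** *For every $\sigma_1\in(0,1)$ there is $c>0$ with the following property. For all $\beta,D>0$, $\sigma_0\ge0$ and $T\ge1$, there exist a convex $\beta$-smooth function $f$, a point $w_1$ within distance $D$ of a minimizer, and an admissible oracle, such that for **every** $(\eta_1,\dots,\eta_T)\in[0,\infty)^T$,*
$$\min_{t\le T+1}\Delta_t\ge c\,\beta D^2\big(T^{-p}+\nu^{2p/(1+p)}\big).$$

The instance does not depend on the stepsizes. Additional queries, exact function values and randomization therefore cannot help in choosing them. The dimension is $O(T^p)$ for fixed $\sigma_1$. As $\sigma_1\to0$, the proof gives $\ln(1/c)=O(\sigma_1^{-2}\ln(1/\sigma_1))$.

The next statement, proved in Appendix B, treats errors of the form used to model rounding and diagonal preconditioning.

**Corollary 2.** *For $\varepsilon\in(0,1)$, the lower bound $c(\varepsilon)\beta D^2T^{-\sqrt{1-\varepsilon^2/4}}$ holds, in the sense of Theorem 2, for an oracle satisfying $|g_i(w)-\partial_if(w)|\le\varepsilon|\partial_if(w)|$ in every coordinate.*

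### 4.1 Proof of Theorem 2

We construct two $1$-smooth convex functions. Each has minimum value $0$, attained at the origin.

**The drift block.** Let $m=1+1/p>2$. Set $\mu_i=i^{-m}-(i+1)^{-m}$ for $1\le i<d$, and $\mu_d=d^{-m}$. For every integer $b\in[1,d]$,
$$\sum_{i\ge b}\mu_i=b^{-m},\qquad \sum_{i\ge b}\mu_ii^2\le\int_b^\infty mu^{1-m}\,du=\frac{1+p}{q}\,b^{2-m}. \tag{6}$$
Give $\mathbb R^d$ the inner product $\sum_i\mu_ix_ix'_i$. This space is Euclidean after rescaling the coordinates. Let
$$f_1(x)=\sum_i\mu_i\psi(x_i),\qquad \psi(0)=0,\qquad \psi'(u)=\min\{1,\max\{u,0\}\}.$$
In this inner product, $\nabla f_1(x)=(\psi'(x_i))_i$. The initial point is $x_{1,i}=i$, so $\|x_1\|^2\le(1+p)/q$.

Let $b=b(x)$ be the least index in $\{1,\dots,d\}$ such that $x_i\ge1$ for all $i\ge b$. If there is none, the oracle is exact. Otherwise it is exact in the coordinates $i<b$, and for $i\ge b$ it returns
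$$g_i(x)=\begin{cases}1-qi/b&\text{if }b^{-m}>\nu^2,\\ 0&\text{if }b^{-m}\le\nu^2.\end{cases}$$
By (6), the squared error in the first case is at most $q(1+p)b^{-m}\le\sigma_1^2\|\nabla f_1(x)\|^2$. In the second case it is $b^{-m}\le\nu^2$.

**Lemma 3.** *Let $\bar P=q^{-N}(1+S)^p$ and $d\ge6\bar P/p$. Suppose that after at most $N$ stepsizes are removed, the others sum to at most $S$. Then*
$$f_1(x_{T+1})\ge3^{-m}(p/2)^{1/p}\max\big\{1/\bar P,\;q\nu^{2p/(1+p)}\big\}.$$

**The quadratic block.** Let $\alpha=\sigma_1^2/1024$, $K=2^J$, and $\lambda_j=2^{-j}$ for $1\le j\le J$. On $\mathbb C^J\cong\mathbb R^{2J}$ define
$$f_2(y)=\tfrac12\sum_j\lambda_j|y_j|^2,\qquad G_j=\lambda_j|y_j|,\qquad G=\|\nabla f_2(y)\|.$$
Let $u_j=y_j/|y_j|$, with $u_j=1$ if $y_j=0$. With $\mathrm i$ the imaginary unit, the oracle returns
$$g_j(y)=\lambda_jy_j-(1+\mathrm i)\Pi_ju_j,\qquad \Pi_j=16\alpha\lambda_j^\alpha\max\Big\{G,\ \max_{k\le j}\lambda_k^{-\alpha}G_k\Big\}.$$
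Since $1-4^{-\alpha}\ge\alpha$, its squared error is
$$2\sum_j\Pi_j^2\le512\alpha^2\Big(G^2\sum_j4^{-\alpha j}+\sum_kG_k^2\sum_{j\ge k}4^{-\alpha(j-k)}\Big)\le1024\alpha G^2=\sigma_1^2G^2.$$
The initial point is $y_{1,j}=16\alpha\lambda_j^\alpha$, so $\|y_1\|^2\le256\alpha\le1$.

**Lemma 4.** *Let $N=\lceil2/\alpha\rceil$, $B=(4/\alpha^2)^{2/\alpha}$ and $K\ge2BT$. If $\|\nabla f_2(y_{T+1})\|<\alpha$, then the stepsizes other than the $N$ largest sum to at most $BT/2$.*

*Proof of Theorem 2.* Choose $N,B,K$ as in Lemma 4. Set $S=BT/2$ and choose $d$ as in Lemma 3. Let $f_0(x,y)=f_1(x)+f_2(y)$, with the oracle $g_0$ that acts on each block as above. Its squared error is at most $\nu^2+\sigma_1^2\|\nabla f_0\|^2$, and the initial distance is at most $\sqrt{2/q}$.

If $\|\nabla f_2(y_{T+1})\|\ge\alpha$, then $f_2(y_{T+1})\ge\alpha^2/2$. Otherwise Lemma 4 shows that Lemma 3 applies, with $\bar P\le q^{-N}(BT)^p$. In either case,
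$$f_0(x_{T+1},y_{T+1})\ge c'\big(T^{-p}+\nu^{2p/(1+p)}\big),$$
where $c'>0$ depends only on $\sigma_1$. Earlier iterates obey the same bound, since we may set the remaining stepsizes to zero.

Finally, let $r=D\sqrt{q/2}$. Take $f(w)=\beta r^2f_0(w/r)$, $g(w)=\beta rg_0(w/r)$ and $w_1=r(x_1,y_1)$. The additive error is $\beta r\nu\le\sigma_0$, and $w_t/r$ follows the iteration for $f_0$ with stepsizes $\beta\eta_t$. ∎

### 4.2 Proof of Lemma 3

We describe the trajectory by two scalars. Let $\rho_1=s_1=1$ and $b_t=\lceil s_t\rceil$. Call step $t$ *frozen* if $b_t^{-m}\le\nu^2$, and in that case leave both scalars unchanged. Otherwise set
$$\rho_{t+1}=\rho_t+\frac{q\eta_t}{b_t},\qquad \rho_{t+1}s_{t+1}=\rho_ts_t+\eta_t. \tag{7}$$
Let $P_t=(1+ps_t)/(1+p)$.

**Bounding $P_t$.** For a step that is not frozen, write $\rho_{t+1}=(1+v)\rho_t$. By (7) and $s_t\le b_t\le s_t+1$,
$$0\le s_{t+1}-s_t=\frac v{1+v}\Big(\frac{b_t}q-s_t\Big)\le\frac v{1+v}\cdot\frac{1+ps_t}q.$$
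Using $v/(1+v)\le\min\{1,\ln(1+v)\}$, we get
$$\frac{P_{t+1}}{P_t}\le1+\frac pq\cdot\frac v{1+v}\le\min\Big\{\frac1q,\ (1+v)^{p/q}\Big\}. \tag{8}$$
The second bound in (8) implies $\rho_t\ge P_t^{q/p}$ for all $t$. By convexity of $u\mapsto u^{1/p}$ and (7),
$$P_{t+1}^{1/p}-P_t^{1/p}\le\frac1pP_{t+1}^{q/p}(P_{t+1}-P_t)\le\rho_{t+1}(s_{t+1}-s_t)\le\eta_t. \tag{9}$$
Apply the first bound in (8) to the removed steps, and (9) to the others. This gives $P_{T+1}^{1/p}\le q^{-N/p}(1+S)$, that is, $P_{T+1}\le\bar P$.

At every step that is not frozen, $P_t\le s_t\le b_t<\nu^{-2/m}$. Hence (8) also gives $P_{T+1}\le\nu^{-2/m}/q$. Since $2/m=2p/(1+p)$,
$$1/P_{T+1}\ge\max\big\{1/\bar P,\ q\nu^{2p/(1+p)}\big\}. \tag{10}$$
Note also that $s_t\le2P_t/p\le d/3$ for all $t\le T+1$.

**Identifying the iterates.** We claim that
$$x_{t,i}=1+\rho_t(i-s_t)\ \text{ for } i\ge s_t,\qquad x_{t,i}<1\ \text{ for } i<s_t.$$
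This holds at $t=1$. If it holds at $t$, then $b(x_t)=b_t$. The coordinates $i<b_t$ cannot increase, because $\psi'\ge0$. For $i\ge b_t$, the oracle and the scalar recursion give $x_{t+1,i}=1+\rho_{t+1}(i-s_{t+1})$. As $s_{t+1}\ge s_t$, the claim holds at $t+1$.

**The function value.** Drop the time index $T+1$. Every coordinate $i\ge2s$ has $\psi(x_i)\ge\rho s$. Since $\lceil2s\rceil\le3s\le d$, these coordinates have total weight at least $(3s)^{-m}$. Therefore
$$f_1(x)\ge3^{-m}\rho s^{-1/p}\ge3^{-m}P^{q/p}(2P/p)^{-1/p}=\frac{3^{-m}(p/2)^{1/p}}P.$$
Combining this with (10) proves the lemma. ∎

### 4.3 Proof of Lemma 4

Write $G(t)$, $G_j(t)$ and $\Pi_j(t)$ for the values at $y_t$. The update of the quadratic block gives
$$|y_{t+1,j}|=\big|(1-\eta_t\lambda_j)|y_{t,j}|+(1+\mathrm i)\eta_t\Pi_j(t)\big|.$$
Taking the real and imaginary parts, respectively,
$$|y_{t+1,j}|\ge(1-\eta_t\lambda_j)|y_{t,j}|+\eta_t\Pi_j(t),\qquad |y_{t+1,j}|\ge\eta_t\Pi_j(t). \tag{11}$$
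Call a point $y$ *$\ell$-charged* if $|y_j|\ge16\alpha\lambda_j^\alpha\ell$ for all $j$. The initial point is $1$-charged. By the second inequality in (11), $y_{t+1}$ is always $\eta_tG(t)$-charged.

The key estimate says that a charge decays slowly, whatever steps follow it.

**Lemma 5.** *Suppose $y_r$ is $\ell$-charged. For $t\ge r$, let $a_t=1+\sum_{r\le s<t}\eta_s$, and assume $a_t\le K/2$. Let $j(t)$ be the index with $\frac1{4a_t}<\lambda_{j(t)}\le\frac1{2a_t}$. Then*
$$G_{j(t)}(t)\ge\alpha\ell\,a_t^{\alpha-1}.$$

*Proof.* Define
$$Z_t=\ell+\sum_{r\le s<t}\eta_s\lambda_{j(s)}^{-\alpha}G_{j(s)}(s).$$
Fix $t$ and put $j=j(t)$. Since $\lambda_j\sum_{r\le s<t}\eta_s\le\frac12$, the factors $1-\eta_s\lambda_j$ are positive, and the product of any subset of them is at least $\frac12$. Moreover, $j(s)\le j$ for $s\le t$. Unrolling the first inequality in (11) therefore gives
$$|y_{t,j}|\ge\frac12\Big(|y_{r,j}|+\sum_{r\le s<t}\eta_s\Pi_j(s)\Big)\ge8\alpha\lambda_j^\alpha Z_t.$$
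It follows that
$$\lambda_{j(t)}^{-\alpha}G_{j(t)}(t)\ge2\alpha Z_t/a_t. \tag{12}$$
By (12) and Bernoulli's inequality,
$$Z_{t+1}\ge Z_t(1+2\alpha\eta_t/a_t)\ge Z_t(a_{t+1}/a_t)^{2\alpha}.$$
Hence $Z_t\ge\ell a_t^{2\alpha}$. Substitute this into (12) and use $\lambda_{j(t)}^\alpha\ge(4a_t)^{-\alpha}\ge a_t^{-\alpha}/2$. ∎

*Proof of Lemma 4.* Assume $T>N$, as otherwise there is nothing to prove. Order the stepsizes as $\eta_{(1)}\ge\dots\ge\eta_{(T)}$, and let $S_n=\sum_{k>n}\eta_{(k)}$. We prove $S_n\le BT/2$ by downward induction from $n=T$ to $n=N$. The base case is $S_T=0$.

Suppose the bound holds for some $n>N$, and fix $k\in[n,T]$. Let $t_1<\dots<t_k$ be the times of the $k$ largest steps, and put $t_0=0$ and $t_{k+1}=T+1$. Define
$$L_i=1+\sum_{t_i<s<t_{i+1}}\eta_s,\qquad 0\le i\le k.$$
Each $L_i$ is at most $1+BT/2\le K/2$. Their mean is $1+S_k/(k+1)\le BT/k$.

Lemma 5 gives
$$G(t_1)\ge\alpha L_0^{\alpha-1},\qquad G(t_{i+1})\ge\alpha\eta_{t_i}G(t_i)L_i^{\alpha-1}\quad(1\le i\le k).$$
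Chaining these bounds and applying the AM–GM inequality,
$$\alpha>G(T+1)\ge\alpha\,(\alpha\eta_{(k)})^k\,(BT/k)^{-(1-\alpha)(k+1)}.$$
Since $k\ge2/\alpha$, we have $(1-\alpha)(1+1/k)\le1-\alpha/2$. Thus $\eta_{(k)}\le\alpha^{-1}(BT/k)^{1-\alpha/2}$.

Summing over $k\in[n,T]$,
$$S_{n-1}\le\frac{B^{1-\alpha/2}}\alpha\sum_{k=1}^T\Big(\frac Tk\Big)^{1-\alpha/2}\le\frac{2B^{1-\alpha/2}T}{\alpha^2}=\frac{BT}2.$$
This completes the induction. ∎

## 5 Lower bound in the strongly convex case

Let $\sigma_0=0$, and suppose that $f$ is $1$-smooth and $(1/\kappa)$-strongly convex. With unit steps, Lemma 1 gives $\Delta_{t+1}\le(1-p^2/\kappa)\Delta_t$. The next theorem shows that no stepsizes improve this dependence on $\kappa$.

**Theorem 3.** *For every $\sigma_1\in(0,1)$ there are $c,C,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$. There exist a quadratic in dimension at most $2\log_2\kappa$ with Hessian spectrum in $[1/\kappa,1]$, a point $w_1\ne w^\star$, and an admissible oracle with $\sigma_0=0$, such that for every $T$ and all nonnegative stepsizes,*
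$$\|w_{T+1}-w^\star\|\ge c\,e^{-CT/\kappa}\|w_1-w^\star\|.$$

Here a single instance serves all horizons. The theorem applies in particular to Chebyshev, silver and arcsine stepsizes, in any order.

### 5.1 Proof of Theorem 3

Use the quadratic block with $K\le\kappa<2K$. For $R\in[1,K]$, let
$$H_R=\frac e\alpha R^{1-\alpha},\qquad \phi_R(h)=\begin{cases}1&\text{if }h\ge H_R,\\ -3h/R&\text{if }h<H_R.\end{cases}$$
Take $\kappa_0$ large enough that $H_K\le K/4$.

**Lemma 6.** *For every $R\in[1,K]$, we have $\|y_{T+1}\|\ge\alpha\exp\big(\sum_{t\le T}\phi_R(\eta_t)\big)$.*

*Proof of Theorem 3.* Let $\pi$ be the measure on $[1,K]$ with density $R^{-\alpha/2}$ and an additional atom of mass $K$ at $R=K$. We claim that $\int\phi_R(h)\,d\pi(R)\ge-C_0$ for all $h\ge0$, where $C_0>0$ depends only on $\alpha$.

If $h\ge H_K$, the integrand is positive. Otherwise let $R_h=(\alpha h/e)^{1/(1-\alpha)}<K$. We have $\phi_R(h)=1$ for $R\le R_h$, so the positive part of the integral is at least $R_h^{1-\alpha/2}-1$. The negative part has magnitude at most $3h(1+2/\alpha)\le9h/\alpha$. Therefore
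$$\int\phi_R(h)\,d\pi(R)\ge\Big(\frac{\alpha h}e\Big)^{\frac{1-\alpha/2}{1-\alpha}}-1-\frac{9h}\alpha.$$
The exponent exceeds $1$, so the right side is bounded below on $h\ge0$. This proves the claim.

Sum the claim over the $T$ steps. Since $\pi$ has mass at least $K$, some $R$ satisfies
$$\sum_t\phi_R(\eta_t)\ge-C_0T/K\ge-2C_0T/\kappa.$$
Lemma 6 and $\|y_1\|\le1$ finish the proof. ∎

### 5.2 Proof of Lemma 6

Call a step *long* if $\eta_t\ge H_R$, and *short* otherwise. Consider a possibly empty run of short steps, of total size $s$, that starts at an $\ell$-charged point. We claim that at its end,
$$G\ge\alpha\ell R^{\alpha-1}e^{-3s/R},\qquad \|y\|\ge\alpha\ell e^{-3s/R}. \tag{13}$$

Apply Lemma 5 at the last time $t$ in the run at which $a_t\le K/2$, and put $j=j(t)$. Since $a_t\le1+s\le Re^{s/R}$,
$$G_j(t)\ge\alpha\ell R^{\alpha-1}e^{-s/R},\qquad |y_{t,j}|\ge2a_tG_j(t)\ge2\alpha\ell a_t^\alpha\ge\alpha\ell.$$
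If $t$ is the end of the run, (13) follows. Otherwise $a_t>K/4$, because short steps are at most $K/4$, and so $j=J$. By (11), each remaining step of size $h$ multiplies the modulus of coordinate $J$ by at least $1-h/K\ge e^{-2h/R}$. This again gives (13).

A long step at the end of such a run produces a point with charge at least $H_RG\ge\ell e^{1-3s/R}$. Start from the $1$-charged point $y_1$ and apply this to each long step in turn. The second bound in (13), applied to the final run, proves the lemma. ∎

## A Adapting to unknown parameters

Suppose that $\sigma_0=0$ and that function values are available. Fix $T\ge8$ and any $\eta_0>0$, and set $\tau=1/\ln T\le\frac12$. Let $\eta_t$ be the first number $h$ among $\eta_{t-1},\eta_{t-1}/2,\dots$ for which
$$f(w_t)-f(w_t-hg_t)\ge(1-\tau)\big(f(w_t+hg_t)-f(w_t)\big).$$

**Theorem 4.** *This rule satisfies $\Delta_{T+1}\le e\beta D^2(M/T)^p$, where*
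$$M=\frac{4(1+2\beta\eta_0)}{p^2}\max\Big\{\frac1{\beta\eta_0},\ 4\ln T\Big\}.$$

*Proof.* Take $w^\star=0$. We may assume $\Delta_t>0$ throughout, since the iteration stops moving at a minimizer. Let $a_t=\langle g_t,\nabla_t\rangle$. By (4),
$$a_t\ge\tfrac12\big(\|g_t\|^2+p^2\|\nabla_t\|^2\big)\ge p\|g_t\|\|\nabla_t\|.$$

By smoothness, the left side of the test is at least $ha_t(1-\beta h)$, and the right side is at most $(1-\tau)ha_t(1+\beta h)$. The test therefore passes when $\beta h\le\tau/2$. Hence $\eta_t\ge\min\{\eta_0,\tau/(4\beta)\}$. By convexity, an accepted step satisfies
$$\Delta_t-\Delta_{t+1}\ge(1-\tau)\eta_ta_t. \tag{14}$$

The least eigenvalue of $g_t\nabla_t^\top+\nabla_tg_t^\top$ is at least $a_t-\|g_t\|\|\nabla_t\|\ge-(q/p)a_t$. Since $\langle\nabla_t,w_t\rangle\ge\Delta_t$, it follows that
$$-2\langle g_t,w_t\rangle\le\frac qp\cdot\frac{a_t\|w_t\|^2}{\Delta_t}.$$
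Put $k=q/(p(1-\tau))$. Expanding $\|w_{t+1}\|^2$, and using (14) and $1+k(1-x)\le x^{-k}$, we get
$$\|w_{t+1}\|^2\le(\Delta_t/\Delta_{t+1})^k\|w_t\|^2+4\eta_0(\Delta_t-\Delta_{t+1}).$$
Let $u_t=\Delta_t/(\beta D^2)\le1$. Multiplying by $u_{t+1}^k$ and summing gives $u_t^k\|w_t\|^2\le(1+2\beta\eta_0)D^2$.

Now (14) and $\|\nabla_t\|\ge\Delta_t/\|w_t\|$ yield $u_t-u_{t+1}\ge u_t^{2+k}/M$. Thus $u_t^{-(1+k)}$ grows by at least $1/M$ per step, and $u_{T+1}\le(M/T)^{1/(1+k)}$.

We have $1/(1+k)\ge p(1-\tau)$, $M\ge1$ and $T^\tau=e$. This proves the claim for $M\le T$. For $M>T$ it follows from $u_{T+1}\le1$. ∎

## B Proof of Corollary 2

Take the instance of Theorem 2 with $\sigma_0=0$ and $\sigma_1=\varepsilon/2$, written in orthonormal coordinates on $\mathbb R^{d'}$. We first find a matrix $U\in\mathbb R^{n\times d'}$ with $U^\top U=I$ and
$$\sum_i|(Uu)_i|\,|(Uv)_i|\ge\tfrac12\|u\|\|v\|\qquad\text{for all }u,v. \tag{15}$$

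Let $V$ have independent $\mathcal N(0,1/n)$ entries, and set $U=V(V^\top V)^{-1/2}$. Jointly Gaussian standard variables $X,Y$ with correlation $r$ satisfy
$$\mathbb E|XY|=\frac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big)\ge\frac2\pi>\frac12.$$
As $n\to\infty$, we have $V^\top V\to I$ in probability. The uniform law of large numbers over pairs of unit vectors then shows that (15) holds with probability tending to one.

Let $\tilde f(w)=f(U^\top w)$, started at $Uw_1$. This function has the same smoothness and distance bounds as $f$. Its gradient is $Uv$, where $v=\nabla f(U^\top w)$.

By (15), the compact convex set
$$\{U^\top\xi:\ |\xi_i|\le\varepsilon|(Uv)_i|\text{ for all }i\}$$
has support function at least $\sigma_1\|v\|$ in every unit direction. It therefore contains the ball of radius $\sigma_1\|v\|$ about the origin.

Choose such a $\xi$ with $U^\top\xi=g(U^\top w)-v$, and let the new oracle return $Uv+\xi$. This oracle obeys the entrywise bound. For all stepsizes, the images of its iterates under $U^\top$ are the iterates of the original instance, so Theorem 2 applies. ∎
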